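\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\xn}{\underline{x}_n}
\newcommand{\z}{\underline{z}}
\newcommand{\ns}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Expected Improvement with Relaxed Interpolation:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This work gives a short proof of the convergence theorem of Petit, Bect and
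  Vazquez for EGO-R, the algorithm that maximizes the expected improvement of a
  relaxed Gaussian process (reGP) model. The theorem says that the evaluation
  points are dense whenever the covariance has the no-empty-ball property and
  the objective belongs to its reproducing kernel Hilbert space, however the
  relaxation thresholds vary above the current minimum. We bound the expected
  improvement at a point by a fixed multiple of its kernel distance to any
  earlier evaluation. An unexplored ball would then force all new evaluations
  to stay a fixed distance apart, which compactness forbids. The proof needs no
  consistency result for the predictor, no limit of the thresholds, and no
  closed form for the criterion.
\end{abstract}

\noindent\textbf{Keywords:} Bayesian optimization; Expected improvement;
Relaxed interpolation; No-empty-ball property; Kernel methods

\section{Introduction}

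\subsection{Context and Motivation}

The Efficient Global Optimization (EGO) algorithm \citep{mockus1978,jones1998}
minimizes an expensive function~$f$ by fitting a Gaussian process (GP) to the
past evaluations and evaluating next where the expected improvement (EI) is
largest. A few very high values of~$f$ can spoil such a model near the minimum.
To prevent this, \citet{petit2025} introduced relaxed GP (reGP) interpolation,
in which an observation above a threshold may be replaced by any other value
above that threshold. They call EGO-R the combination of reGP with EI.

Their main guarantee, announced in their abstract and stated in their
Section~5.2, is that EGO-R produces a dense sequence when the covariance is
fixed and has the no-empty-ball (NEB) property, and $f$ lies in its reproducing
kernel Hilbert space (RKHS). The apparent difficulty is that the predictor does
not interpolate~$f$, and need not converge at all when the threshold changes at
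each step. We show that its limiting behavior can be left out of the argument.

\subsection{Related Works}\label{sec:related}

\subsubsection{Proofs Based on the Accuracy of the Predictor}

\citet{vazquez2010} prove the density theorem for EGO. Along a subsequence of
evaluation points converging to a cluster point, they show that the prediction
tends to the value of~$f$ and that the variance tends to zero. They deduce that
the maximum of the EI has lower limit zero, which is incompatible with an
unexplored ball.

The only proof for EGO-R that we know of is that of
\citet[Appendix~C]{petit2025}, which adapts this scheme. A first lemma describes
the relaxed predictions along a convergent sequence, with two cases depending on
how the limiting value of~$f$ compares with the lower limit of the thresholds. A
second lemma combines this with a result of \citet{vazquez2010} on the variance,
and with properties of the closed-form EI, to obtain the zero lower limit.

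\citet{bull2011} obtains convergence rates for EGO. His analysis bounds the
prediction error by a multiple of the posterior standard deviation. Such a bound
fails for reGP: at an observation that has been moved, the variance is zero and
the error is not.

\subsubsection{Proofs Based on the Spacing of the Points}

The idea of showing that the EI is small near past evaluations, so that it can
exceed a given level only finitely many times, goes back at least to
\citet{locatelli1997}, for the Wiener process on an interval. It has been
carried over to other surrogate models, for instance by \citet{wang2022a} and
\citet{wang2022b}. \citet[Lemma~7]{bull2011} applies a covering argument of the
same kind to the posterior variance. Our proof belongs to this family.

\subsection{Contributions and Outline}

The contribution of this article is a self-contained proof of the density
theorem for EGO-R, at full strength, in two short steps. Its elementary
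ingredients are known. The bounds on the norm, the increments and the values of
the relaxed predictor occur inside the first lemma of \citet{petit2025}, and the
bound on the variance is used by \citet{vazquez2010} and \citet{bull2011}. What
we add is the observation that, combined at a \emph{single iteration}, they
bound the EI by a distance. Both lemmas of the original proof, and the results
they call upon, then become unnecessary. The same argument gives a finite-budget
statement.

Section~\ref{sec:background} sets out the model and the algorithm.
Section~\ref{sec:convergence} states and discusses the results, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Background and Notations}\label{sec:background}

\subsection{Reproducing Kernel Hilbert Spaces}

Throughout, $\XX \subset \RR^d$ is non-empty and compact, and $k$ is a
continuous, strictly positive-definite covariance function on~$\XX$. Denote
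by~$\HH$ its RKHS, with norm $\ns{\cdot}$, and put $k_x = k(x,\cdot)$, so that
$h(x) = \langle h, k_x\rangle$ for $h \in \HH$. Let
$\kappa = \max_{x\in\XX} \sqrt{k(x,x)}$. The kernel distance
\[
  \delta(x,y) = \ns{k_x - k_y} = \bigl(k(x,x) - 2k(x,y) + k(y,y)\bigr)^{1/2}
\]
is continuous on $\XX\times\XX$ and vanishes on the diagonal. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  |h(x)| \le \kappa\,\ns{h}
  \qquad\text{and}\qquad
  |h(x) - h(y)| \le \ns{h}\,\delta(x,y).
\end{equation}

\subsection{Gaussian Process Modeling}

Take points $\xn = (x_1,\dots,x_n)$ in~$\XX$, a repeated point being listed only
once in vectors and matrices. Write $K_n = (k(x_i,x_j))_{i,j}$, and $k(x,\xn)$
for the row vector with entries $k(x,x_i)$. A zero-mean GP with covariance~$k$,
conditioned to take the values~$\z$ at~$\xn$, has mean and variance
\[
  s_{\z}(x) = k(x,\xn) K_n^{-1}\z,
  \qquad
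  \sigma_n^2(x) = k(x,x) - k(x,\xn) K_n^{-1} k(x,\xn)\tr .
\]
In particular, $s_{\z}(x_i) = z_i$, and $\sigma_n$ does not depend on~$\z$.

These formulas have a standard geometric meaning. Since $K_n$ is the Gram matrix
of the~$k_{x_i}$, we have $\ns{s_{\z}}^2 = \z\tr K_n^{-1}\z$, and $s_{h(\xn)}$ is
the orthogonal projection of $h\in\HH$ onto their span. With $h = k_x$,
Pythagoras' theorem shows that $\sigma_n(x)$ is the distance from~$k_x$ to this
span. Thus $\sigma_n(x)$ is non-increasing in~$n$, and
\begin{equation}\label{eq:proj}
  \ns{s_{h(\xn)}} \le \ns{h},
  \qquad
  \sigma_n(x) \le \delta(x,x_i) \quad (i \le n).
\end{equation}

\begin{definition}[NEB property; \citealp{vazquez2010}]
  The covariance~$k$ has the NEB property if $\inf_n \sigma_n(y) > 0$ for every
  sequence $(x_n)_{n\ge1}$ in~$\XX$ and every $y\in\XX$ outside the closure of
  $\{x_n : n \ge 1\}$.
\end{definition}

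\subsection{Bayesian Optimization with Relaxation}

Let $f:\XX\to\RR$ be the objective and $m_n = \min_{i\le n} f(x_i)$. For a
threshold $t_n \in \RR\cup\{+\infty\}$, let $C_n$ be the set of vectors~$\z$
such that, for each $i \le n$,
\[
  z_i = f(x_i) \ \text{ if } f(x_i) < t_n,
  \qquad
  z_i \ge t_n \ \text{ if } f(x_i) \ge t_n .
\]
This set is closed and convex, and it contains the true data~$f(\xn)$. A
positive-definite quadratic form therefore has a unique minimizer on it.

\begin{definition}[reGP and EGO-R; \citealp{petit2025}]
  The reGP predictive distribution at~$x$ is
  $\mathcal{N}\bigl(s_n(x),\sigma_n^2(x)\bigr)$, where
  \begin{equation}\label{eq:regp}
    s_n = s_{\z_n^\star},
    \qquad
    \z_n^\star = \argmin_{\z\in C_n}\ \z\tr K_n^{-1}\z
               = \argmin_{\z\in C_n}\ \ns{s_{\z}} .
  \end{equation}
  Its expected improvement below~$m_n$ is
  \begin{equation}\label{eq:ei}
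    \rho_n(x) = \EE\bigl[\bigl(m_n - s_n(x) + \sigma_n(x)\,U\bigr)_+\bigr],
    \qquad U\sim\mathcal{N}(0,1).
  \end{equation}
  A sequence $(x_n)_{n \ge 1}$ in~$\XX$ is an \emph{EGO-R sequence} with
  $n_0\ge1$ initial points if $x_{n+1}\in\argmax_{x\in\XX}\rho_n(x)$ for all
  $n\ge n_0$. The initial points and the breaking of ties are arbitrary.
\end{definition}

\section{Convergence of EGO-R}\label{sec:convergence}

\subsection{Density with Varying Thresholds}

The following proposition is the convergence theorem of
\citet[Section~5.2]{petit2025}. They assume $t_n > m_n$, and we also allow
equality. The choice $t_n = +\infty$ gives the density theorem of
\citet{vazquez2010} for EGO on~$\HH$.

\begin{proposition}\label{prop:main}
  Assume that $k$ has the NEB property and that $f\in\HH$. Every EGO-R sequence
  such that $t_n\ge m_n$ for all $n\ge n_0$ is dense in~$\XX$.
\end{proposition}

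Since $f$ is continuous by~\eqref{eq:cs}, it follows that $m_n\to\min f$. The
proof, given in Appendix~\ref{app:proofs}, shows that a point~$y$ outside the
closure of the sequence would yield a constant~$p$ with
\[
  0 < p \le \rho_n(y) \le \rho_n(x_{n+1}) \le (1+\ns{f})\,\delta(x_{n+1},x_i)
  \qquad (n\ge n_0,\ i\le n).
\]
The last inequality is the source of the simplification. The original proof
compares the prediction at~$x_{n+1}$ with the value of~$f$ at a cluster point,
and so has to track whether that value is eventually relaxed. We compare it with
the prediction of the \emph{same model} at an earlier point. Relaxed or not,
that prediction is at least~$m_n$.

\begin{remark}[On the assumptions]
  The NEB assumption cannot simply be dropped: \citet{yarotsky2013} gives a
  non-dense EGO sequence for the squared-exponential covariance and an
  objective in its RKHS. Nor can the condition on the thresholds. Take
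  $\XX=\{0,1\}$, $k(0,0)=1$, $k(0,1)=2$, $k(1,1)=5$, $f(0)=2$, $n_0=1$, $x_1=0$
  and $t_n=1$ for all~$n$. Then $s_1 = k_0$ and $\sigma_1(1)=1$, so that
  $\rho_1(0) = 1 > \EE(U_+) = \rho_1(1)$. The model never changes, and the
  point~$0$ is selected forever.
\end{remark}

\subsection{A Finite-Budget Version}

The inequalities above involve no passage to the limit. Counting the points they
separate gives a bound that is uniform over thresholds, initial points and balls
of~$\HH$, and that does not require the NEB property. It is not used in the
proof of Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:budget}
  Let $B,\varepsilon>0$ and $p = \PP\bigl(U\ge(1+2\kappa B)/\varepsilon\bigr)$.
  Cover~$\XX$ by finitely many sets, say~$N$, of $\delta$-diameter less than
  $p/(1+B)$. If $\ns{f}\le B$, then every EGO-R sequence such that $t_n\ge m_n$
  for all $n \ge n_0$ satisfies
  \[
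    \sigma_n(y)<\varepsilon
    \qquad\text{for all } y\in\XX \text{ and } n\ge n_0+N .
  \]
\end{proposition}

Such a cover exists because $\XX$ is compact and $\delta$ is continuous. Note
that $p$ decays very fast as $\varepsilon\to0$, so this bound is no substitute
for the rates that \citet{bull2011} proves for EGO.

\section{Conclusion}\label{sec:conclusion}

This article derives the convergence of EGO-R from two properties of the relaxed
predictor: its norm stays bounded, and its values at the evaluated points are
never below the current minimum. Nothing else about reGP is used, so the proof
applies to any other modification of the posterior mean with these properties,
the variance being unchanged. As in the original theorem, the covariance is
fixed. The case of estimated parameters, where EGO itself may fail to converge
\citep{bull2011}, is not addressed here.

\appendix

\section{Proofs}\label{app:proofs}

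\noindent\textbf{Proof of Proposition~\ref{prop:main}.}
\emph{Step 1: the EI is small near evaluated points.}
Let $n\ge n_0$ and $i\le n$. The true data are feasible in~\eqref{eq:regp}, so
$\ns{s_n}\le\ns{s_{f(\xn)}}\le\ns{f}$ by~\eqref{eq:proj}. The value $s_n(x_i)$ is
either equal to~$f(x_i)$ or at least~$t_n$, so it is at least~$m_n$. Hence,
by~\eqref{eq:cs}, for every $x\in\XX$,
\[
  m_n - s_n(x) \le s_n(x_i) - s_n(x) \le \ns{f}\,\delta(x,x_i).
\]
Since $\sigma_n(x)\le\delta(x,x_i)$ by~\eqref{eq:proj} and $\EE(U_+)\le1$, the
definition~\eqref{eq:ei} gives
\begin{equation}\label{eq:upper}
  \rho_n(x) \le (1+\ns{f})\,\delta(x,x_i).
\end{equation}

\emph{Step 2: an unexplored ball would keep the points apart.}
Suppose that some $y\in\XX$ is outside the closure of the sequence. By the NEB
property, there is an $\varepsilon>0$ with $\sigma_n(y)\ge\varepsilon$ for
all~$n$. By~\eqref{eq:cs}, both $|m_n|$ and $|s_n(y)|$ are at most
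$\kappa\ns{f}$. Therefore $m_n - s_n(y) + \sigma_n(y)U \ge 1$ on the event
$\{U\ge(1+2\kappa\ns{f})/\varepsilon\}$, whose probability $p>0$ does not depend
on~$n$. As $x_{n+1}$ maximizes~$\rho_n$, we get from~\eqref{eq:upper}
\begin{equation}\label{eq:chain}
  p \le \rho_n(y) \le \rho_n(x_{n+1}) \le (1+\ns{f})\,\delta(x_{n+1},x_i)
  \qquad (n\ge n_0,\ i\le n).
\end{equation}
But $\XX$ is compact, so $(x_n)$ has a convergent subsequence, and the
$\delta$-distance between its consecutive terms tends to zero. This
contradicts~\eqref{eq:chain}.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:budget}.}
Suppose that $\sigma_n(y)\ge\varepsilon$ for some $y$ and some $n\ge n_0$. Then
$\sigma_j(y)\ge\varepsilon$ for $n_0\le j\le n$, so the derivation
of~\eqref{eq:chain} applies at each of these iterations, with $B$ in place
of~$\ns{f}$. The points $x_{n_0+1},\dots,x_{n+1}$ are thus at mutual
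$\delta$-distances at least $p/(1+B)$. No set of the cover contains two of them,
so $n-n_0+1\le N$.\hfill$\blacksquare$

\end{document}
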